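# Nested Instrumental Variables Analysis with and without Nesting: Sharp Identification, Multiple Versions and Testable Implications

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encouragement to take a treatment often comes in several versions, each of which is an instrumental variable (IV) with its own compliers. Wang, Zhao, Dukes and Zhang identified the average effects among always-compliers and switchers when there are two versions and every complier under the first also complies under the second. In this article, we remove both restrictions. Under their remaining assumptions, we determine the exact joint identified set of the shares and effects of all compliance strata, for any number of versions and for discrete or continuous outcomes. For two versions this gives explicit sharp bounds at every degree of violation of nesting, and zero violation recovers their theorem. For an arbitrary nesting order, we determine which subgroup effects are point identified, which are finitely bounded, and which are unrestricted. When two versions are randomized, four inequalities describe all possible outcome distributions of the always-compliers. We also obtain all testable implications of the nested IV assumption, with and without randomization of the version.

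## 1 Introduction

### 1.1 Versions of an instrumental variable; switchers; nested IV

In a trial with noncompliance and no defiers, random assignment identifies the average treatment effect among compliers (Angrist et al., 1996). Who complies depends on how treatment is offered. In the Prostate, Lung, Colorectal and Ovarian (PLCO) screening trial, for example, uptake rose substantially after a change of consent procedure.

Wang et al. (2024) treat the two procedures as versions $a$ and $b$ of a binary IV. Their Theorem 1 identifies the average effect among *always-compliers*, who comply under both versions (ACOATE), and among *switchers*, who comply only under $b$ (SWATE). The version need not be randomized; it suffices that the intention-to-treat effects of each version be stable across the groups receiving the two versions. The key premise is the *nested IV assumption* that nobody complies only under $a$. Chen et al. (2025) develop design-based inference under the same premise.

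This premise can fail, because an offer that attracts more people overall may deter some. With three or more versions, it is often plausible only for some pairs.

### 1.2 Earlier work on identification; bounds; testable implications

General identification theory is available for instruments that are independent of all potential outcomes. Navjeevan et al. (2023) and Goff (2025) characterize point identification by linear conditions, and Goff (2024) describes the identified subgroups under vector monotonicity. Bai et al. (2026) express identified sets through linear systems when the outcome is finite or has been partitioned. Semenova et al. (2026) represent sharp bounds as roots of moment equations and study their efficient estimation. Kaido and Ponomarev (2025) derive testable implications of support restrictions by graphical methods. In the model of Wang et al., the version may be confounded, so the independence used in this literature is unavailable.

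Our bounds build on trimming (Horowitz and Manski, 1995; Zhang and Rubin, 2003) and on the stacked distributions of Cross and Manski (2002) and Molinari and Peski (2006). For a single binary IV, Huber et al. (2017) and Noack (2021) study the related problem of allowing defiers.

### 1.3 What can be learned with partial or no nesting

We establish three main results.

1. Theorem 1 gives the exact identified set for any number of versions and any restriction on the shares of the compliance strata, including none. It contains Theorem 1 of Wang et al. as a special case.
2. Theorem 2 classifies the effect in every union of compliance strata, under every nesting order, as point identified, finitely bounded or unrestricted.
3. Theorem 3 solves the two-version problem when the version is randomized. Sharp bounds then reduce to a program in eight trimming masses, without discretizing the outcome.

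Section 2 presents the framework and Theorem 1, and Section 3 presents Theorems 2 and 3. Section 4 derives testable implications, Section 5 gives an example, and Section 6 discusses limitations. Proofs are in the Supporting Information.

## 2 A framework for several versions of an IV

### 2.1 Potential outcomes

We observe $(Z,X,D,Y)$, where $X$ is a vector of covariates and $D$ is a binary treatment. The instrument takes values in $\{0_g,1_g:g\in\mathcal G\}$ for a finite set $\mathcal G$ of versions, and $G$ denotes the version received. Write $D(z)$ for the potential treatments, $Y(d)$ for the potential outcomes, and $\Delta=Y(1)-Y(0)$.

Potential outcomes are integrable and lie in a known set $\mathcal Y$. We call the outcome *unrestricted* if $\mathcal Y=\mathbb R$. We call it *bounded* if $\mathcal Y$ is a closed subset of $[0,1]$ containing $0$ and $1$, which includes binary outcomes. Throughout, $E[E(|Y|\mid Z=z,X)]<\infty$ for each $z$.

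We suppress the argument $X$ in conditional quantities, and statements about them hold almost surely. Define
$$\delta_g=E[Y\mid Z=1_g,X]-E[Y\mid Z=0_g,X],\qquad \eta_g=E[D\mid Z=1_g,X]-E[D\mid Z=0_g,X].$$

### 2.2 Identification assumptions

**Assumption 1 (Standard IV assumptions).**

(i) (Consistency and exclusion). $D=D(Z)$ and $Y=Y(D)$.

(ii) (IV independence). $Z\perp\{D(z),Y(d)\}\mid X,G$ for all $z,d$.

(iii) (Positivity). $P(Z=z\mid X)>0$ for all $z$.

**Assumption 2 (Assumptions across versions).** For every $h\in\mathcal G$:

(i) (Mean effect exchangeability). Neither $E[Y\{D(1_h)\}-Y\{D(0_h)\}\mid G,X]$ nor $E[D(1_h)-D(0_h)\mid G,X]$ depends on $G$.

(ii) (Partial monotonicity). $D(1_h)\ge D(0_h)$.

These are the assumptions of Wang et al. with nesting, relevance and nonequal compliance deleted.

A participant's *compliance pattern* is $S=\{g:D(1_g)>D(0_g)\}\subseteq\mathcal G$. Put
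$$\pi_g(s)=P(S=s\mid G=g,X),\qquad t_g(s)=E[\Delta\,1\{S=s\}\mid G=g,X].$$
For a family $\mathcal A$ of patterns, $\pi_g(\mathcal A)$ and $t_g(\mathcal A)$ are the sums over $s\in\mathcal A$.

**Assumption 3 (Restriction on shares).** For every $g$, the vector $\pi_g$ belongs to a specified set $\Pi$ of probability vectors.

Exact nesting, approximate nesting and no restriction are all choices of $\Pi$. A joint law of the observed and potential variables is *compatible* if it satisfies Assumptions 1–3 and reproduces the observed law.

### 2.3 Principal strata; causal estimands; identification results

Our estimands are the subgroup effects
$$\tau(\mathcal A)=E[\Delta\mid S\in\mathcal A]=\frac{E[t_G(\mathcal A)]}{E[\pi_G(\mathcal A)]}.\tag{1}$$
The identified set of $\tau(\mathcal A)$ is its range over compatible laws with a positive denominator. Covariate-specific effects are obtained by replacing $E$ with $E[\,\cdot\mid X]$. Let $\mathcal C_g$ be the family of patterns containing $g$, and let $\mathcal N_g$ be its complement.

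For $d\in\{0,1\}$, define the observable measures
$$w_g^d=P\{Y\in\cdot\,,D=d\mid Z=(1-d)_g,X\},\qquad c_g^d=P\{Y\in\cdot\,,D=d\mid Z=d_g,X\}-w_g^d.$$
Write $|\mu|$ for the total mass of $\mu$. Then $|c_g^d|=\eta_g$ and $\int y\,dc_g^1-\int y\,dc_g^0=\delta_g$.

For $\mu\ge0$ and $0\le m\le|\mu|$, let $T(\mu,m)$ and $B(\mu,m)$ be the maximum and minimum of $\int y\,d\nu$ over $0\le\nu\le\mu$ with $|\nu|=m$. These are the integrals over the top and bottom mass $m$ of $\mu$. Set
$$L_g(m)=B(c_g^1,m)-T(c_g^0,m),\qquad H_g(m)=T(c_g^1,m)-B(c_g^0,m).$$
These functions are continuous, vanish at zero, and satisfy
$$L_g(\eta_g-m)=\delta_g-H_g(m).\tag{2}$$

For a bounded outcome, let $n_g$ be the sum of $w_g^1$ and the image of $w_g^0$ under $y\mapsto1-y$, and set
$$\bar L_g(m)=B(n_g,m)-m,\qquad \bar H_g(m)=T(n_g,m).$$
For an unrestricted outcome, set $\bar L_g(m)=-\infty$ and $\bar H_g(m)=\infty$ if $m>0$, and set both to zero if $m=0$.

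**Theorem 1.** *A compatible law can exist only if $c_g^d\ge0$ for all $g,d$. Suppose this holds. Measurable functions $\pi_g(s),t_g(s)$ of $X$, with $E|t_G(s)|<\infty$, arise from a compatible law if and only if, for every $g$,*

*(i) $\pi_g\in\Pi$, and $\pi_g(\mathcal C_h)=\eta_h$ and $t_g(\mathcal C_h)=\delta_h$ for every $h\in\mathcal G$;*

*(ii) $L_g\{\pi_g(\mathcal A)\}\le t_g(\mathcal A)\le H_g\{\pi_g(\mathcal A)\}$ for every $\mathcal A\subseteq\mathcal C_g$;*

*(iii) $\bar L_g\{\pi_g(\mathcal A)\}\le t_g(\mathcal A)\le\bar H_g\{\pi_g(\mathcal A)\}$ for every $\mathcal A\subseteq\mathcal N_g$.*

*Hence the joint identified set of any collection of subgroup effects is the image under (1) of the solutions of (i)–(iii).*

The system is finite dimensional at each value of $X$, even for a continuous outcome, and it separates over $g$. From now on we assume $c_g^d\ge0$.

### 2.4 Two versions; sharp sensitivity to violation of nesting

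Let $\mathcal G=\{a,b\}$, and write $g'$ for the version other than $g$. The patterns $\{a,b\}$, $\{b\}$ and $\{a\}$ are the always-compliers (ACO), the switchers (SW) and the defiers of nesting (DFN). For $\rho\in[0,1]$, let $\Pi_\rho$ impose
$$\pi_g(\mathrm{DFN})\le\rho\,\pi_g(\mathcal C_a).$$
Thus $\rho=0$ is the nested IV assumption and $\rho=1$ imposes nothing.

Let $R_g$ be the set of pairs $(m,t)$ such that
$$\max\{(1-\rho)\eta_a,\ \eta_a+\eta_b-1\}\le m\le\min(\eta_a,\eta_b),$$
$$\max\{L_g(m),\ \delta_{g'}-\bar H_g(\eta_{g'}-m)\}\le t\le\min\{H_g(m),\ \delta_{g'}-\bar L_g(\eta_{g'}-m)\}.$$

**Corollary 1.** *With $\Pi=\Pi_\rho$, a compatible law exists if and only if $R_a$ and $R_b$ are nonempty. The attainable values of the two effects, separately or jointly, are*
$$\mathrm{ACOATE}=\frac{E[t_G]}{E[m_G]},\qquad \mathrm{SWATE}=\frac{E[\delta_b-t_G]}{E[\eta_b-m_G]},\tag{3}$$
*where $(m_g,t_g)$ ranges over measurable selections from $R_g$ for which the relevant denominators are positive.*

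*If a compatible law exists and $E(\eta_b-\eta_a)_+>0$, the identified set of the SWATE is a bounded interval. Its upper endpoint is the unique root of*
$$\theta\mapsto E\Big[\sup_{(m,t)\in R_G}\{\delta_b-t-\theta(\eta_b-m)\}\Big].\tag{4}$$
*Its lower endpoint is obtained by replacing the supremum with an infimum.*

The passage from (3) to (4) is the device of Dinkelbach (1967), used for principal strata by Semenova et al. (2026). The bounds are finite even when $\rho=1$ and the outcome is unrestricted.

At $\rho=0$, the only possible point of either region is $(\eta_a,\delta_a)$. Then (3) becomes
$$\mathrm{ACOATE}=\frac{E[\delta_a]}{E[\eta_a]},\qquad \mathrm{SWATE}=\Psi:=\frac{E[\delta_b-\delta_a]}{E[\eta_b-\eta_a]}.$$
Together with the conditional versions, this is Theorem 1 of Wang et al.

**Remark 1 (Direction of the bias).** Without nesting, Theorem 1(i) gives
$$\Psi=\frac{P(\mathrm{SW})\,\mathrm{SWATE}-P(\mathrm{DFN})\,\tau(\mathrm{DFN})}{P(\mathrm{SW})-P(\mathrm{DFN})}.\tag{5}$$
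Proposition 4 of Wang et al. states the conditional version of (5) with plus signs, which would make it a convex combination. Their proof enters the DFN stratum negatively in $\delta_a$, although its members comply under $a$. The sign matters: shares $0.3$ and $0.2$, with effects $0.1$ and $0.3$, give $\Psi=-0.3$.

**Proposition 1.** *Suppose the nested model is compatible with the data and $0<\eta_a<\eta_b<1$.*

*(i) For a bounded outcome, $|\mathrm{SWATE}-\Psi|\le2\rho E[\eta_a]/E[\eta_b-\eta_a]$ under $\Pi_\rho$.*

*(ii) For an unrestricted outcome, as $\rho\downarrow0$, the length of the identified interval of the SWATE decreases to*
$$\frac{E[1\{G=b\}\{H_b(\eta_a)-L_b(\eta_a)\}]}{E[\eta_b-\eta_a]}.$$

The limit in (ii) is positive unless $c_b^0$ and $c_b^1$ are almost surely point masses. With unrestricted outcomes, approximate nesting therefore does not give approximate point identification.

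**Remark 2 (Average treatment effect).** For a bounded outcome and a compatible nested model, the only free coordinate in Theorem 1 is $t_g(\varnothing)$. Condition (iii) shows that the sharp upper bound on $E[\Delta]$ is
$$E\Big[\min_{h\in\{G,b\}}\{\delta_h+\bar H_G(1-\eta_h)\}\Big].$$
The sharp lower bound replaces the minimum by a maximum and $\bar H_G$ by $\bar L_G$.

## 3 Extensions

### 3.1 Multiple IV pairs; arbitrary nesting orders

Let $\preceq$ be a partial order on $\mathcal G$, where $g\preceq h$ means that every complier under $g$ complies under $h$. The allowed patterns form the family $\mathcal U$ of upward closed subsets of $\mathcal G$. In this subsection, $\Pi$ consists of all probability vectors on $\mathcal U$, and $\mathcal C_g,\mathcal N_g$ are restricted to $\mathcal U$. The always-compliers are $\mathrm{ACO}=\{\mathcal G\}$.

A decreasing sequence $\mathcal A_1\supset\dots\supset\mathcal A_k$ *generates* the family
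$$(\mathcal A_1\setminus\mathcal A_2)\cup(\mathcal A_3\setminus\mathcal A_4)\cup\cdots,\qquad \mathcal A_{k+1}=\varnothing.$$
We allow $k=0$, which generates the empty family.

**Definition 1.** A family is *alternating* if it is generated by $\mathcal C_{g_1}\supset\dots\supset\mathcal C_{g_k}$ for a chain $g_1\succ\dots\succ g_k$. It is *nearly alternating* if it agrees outside ACO with an alternating family or, when $\mathcal G$ has exactly two minimal elements $a,b$, with a family generated by $\mathcal C_{g_1}\supset\dots\supset\mathcal C_{g_k}\supset\mathcal C_a\cup\mathcal C_b$.

An observed law is *regular* if it has a compatible law with two properties. First, $\pi_g(s)>0$ for all $g$ and all $s\in\mathcal U$. Second, each $Y(d)$ has support $\mathcal Y$ given $X$, $G$ and the potential treatments. For a binary outcome, this says that every allowed pattern occurs and no conditional risk is zero or one.

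**Theorem 2.** *Let $\mathcal A\subseteq\mathcal U$ be nonempty.*

*(i) If $\mathcal A$ is alternating, then under every compatible law giving it positive probability,*
$$\tau(\mathcal A)=\frac{E[\delta_{g_1}-\delta_{g_2}+\dots+(-1)^{k-1}\delta_{g_k}]}{E[\eta_{g_1}-\eta_{g_2}+\dots+(-1)^{k-1}\eta_{g_k}]}.$$

*(ii) If $\mathcal A$ is not alternating, the identified set of $\tau(\mathcal A)$ contains an interval of positive length at every regular observed law.*

*(iii) Suppose the outcome is unrestricted. If $\mathcal A$ is nearly alternating, then $E[\Delta1\{S\in\mathcal A\}]$ has a bounded identified set, and so does $\tau(\mathcal A)$ whenever $P(S\in\mathcal A)$ is bounded away from zero. If $\mathcal A$ is not nearly alternating, the identified set of $\tau(\mathcal A)$ is $\mathbb R$ at every regular observed law.*

The linear span criterion behind (ii) is that of Goff (2025) for fully independent instruments, and alternating chains also arise under vector monotonicity (Goff, 2024). Parts (i) and (ii) carry these ideas to arbitrary orders and confounded versions, at each regular law. We know of no earlier counterpart of (iii).

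**Remark 3 (Three versions).** Section S3.2 of Wang et al. considers forks and colliders.

In the fork $a\prec b$, $a\prec c$, the "eager switchers" with pattern $\{b,c\}$ are not nearly alternating. At a regular law with an unrestricted outcome, their effect can be any real number.

In the collider $a\prec c$, $b\prec c$, each of the four nonempty patterns is nearly alternating, but none is alternating. In particular, the effect for $\{b,c\}$, listed there as identified, is not identified at any regular law.

For a nearly alternating family, Lemma S2 gives $1_{\mathcal A}=\sum_h\alpha_h1_{\mathcal C_h}+\alpha_01_{\mathrm{ACO}}$. Hence
$$\tau(\mathcal A)=\frac{E[\sum_h\alpha_h\delta_h+\alpha_0t_G(\mathrm{ACO})]}{E[\sum_h\alpha_h\eta_h+\alpha_0\pi_G(\mathrm{ACO})]}.\tag{6}$$
Only the share and total effect of the always-compliers are unknown. The next result describes them explicitly for chains, forks, unordered versions and all other forests that branch upward.

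**Proposition 2.** *Suppose the outcome is unrestricted, the observed law is regular, and the predecessors of every version form a chain. Let $\mathcal M$ be the set of minimal versions. Fix $g$, and list the versions below or equal to it as $h_1\prec\dots\prec h_k=g$. For $I\subseteq\{2,\dots,k\}$, put $\eta_I=\sum_{j\in I}(\eta_{h_j}-\eta_{h_{j-1}})$, and define $\delta_I$ likewise.*

*The closure of the set of attainable pairs $(m,t)=(\pi_g(\mathrm{ACO}),t_g(\mathrm{ACO}))$ is given by*
$$\Big\{1-\sum_{h\in\mathcal M}(1-\eta_h)\Big\}_+\le m\le\min_{h\in\mathcal M}\eta_h,$$
$$\max_I\{L_g(m+\eta_I)-\delta_I\}\le t\le\min_I\{H_g(m+\eta_I)-\delta_I\}.$$

### 3.2 Two randomized versions

Return to $\mathcal G=\{a,b\}$ and $\Pi=\Pi_\rho$.

**Assumption 4 (Exogenous version).** Given $X$, the instrument $Z$ is independent of all potential treatments and outcomes jointly.

This implies Assumptions 1(ii) and 2(i). It also requires the four arms to describe a single population, which constrains whole outcome distributions. Write $\wedge$ and $\vee$ for the minimum and maximum of measures, taken pointwise on densities, and put
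$$c^d=c_a^d\wedge c_b^d,\qquad M^d=(c_a^d+w_a^d)\vee(c_b^d+w_b^d).$$

**Theorem 3.** *Let $u^0,u^1$ be measures depending measurably on $X$. There is a compatible law satisfying Assumption 4 with*
$$u^d=P\{Y(d)\in\cdot\,,\ S=\{a,b\}\mid X\},\qquad d=0,1,$$
*if and only if $0\le u^d\le c^d$, the two measures have a common mass $m\ge(1-\rho)\eta_a$, and*
$$\sum_{d=0}^1\big|(c_g^d-u^d)\wedge w_{g'}^d\big|\ge\eta_g-m,\qquad g=a,b,\tag{7}$$
$$\big|(c_a^d+c_b^d-u^d)\vee M^d\big|\le1,\qquad d=0,1.\tag{8}$$

Inequality (7) says that those who comply only under $g$ must fit among the always-takers and never-takers under $g'$. Inequality (8) strengthens the instrumental inequality $|M^d|\le1$ of Pearl (1995).

To obtain bounds on effects, let $k_g^d=(c_g^d-w_{g'}^d)_+$, and divide $c^d$ into four observable parts:
$$f_{ab}^d=k_a^d\wedge k_b^d,\qquad f_g^d=k_g^d\wedge c^d-f_{ab}^d\quad(g=a,b),\qquad f_0^d=c^d-f_a^d-f_b^d-f_{ab}^d.$$

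**Corollary 2.** *Under Assumption 4, the attainable effects are given by (3) with a single measurable pair $(m,t)$ common to both versions. This pair is attainable if and only if there are eight masses $m_j^d\in[0,|f_j^d|]$, $j\in\{0,a,b,ab\}$, such that, for each $d$ and each $g$,*
$$\sum_jm_j^d=m\ge(1-\rho)\eta_a,\qquad |M^d|+|f_{ab}^d|-m_{ab}^d\le1,$$
$$\sum_{e=0}^1\big(|k_g^e|-m_g^e-m_{ab}^e\big)\le\eta_g-m,$$
*and*
$$\sum_j\{B(f_j^1,m_j^1)-T(f_j^0,m_j^0)\}\le t\le\sum_j\{T(f_j^1,m_j^1)-B(f_j^0,m_j^0)\}.$$

**Remark 4 (One-sided noncompliance).** Suppose nobody in a control arm is treated, as in the PLCO data analyzed by Wang et al. Then (8) forces the control arms to have a common outcome law $f$. Given the remaining conditions of Theorem 3, (7) and (8) reduce to the single envelope $u^0\ge c_a^0+c_b^0-f$.

## 4 Testable implications of the nested IV assumption

Wang et al. and Chen et al. (2025) assess nesting by comparing compliance rates. Setting $\rho=0$ in our results gives every observable restriction.

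**Corollary 3.** *Consider two versions with $c_g^d\ge0$.*

*(i) The observed law is compatible with Assumptions 1 and 2 and nesting if and only if $\eta_a\le\eta_b$ and*
$$L_b(\eta_a)\le\delta_a\le H_b(\eta_a),\qquad \bar L_a(\eta_b-\eta_a)\le\delta_b-\delta_a\le\bar H_a(\eta_b-\eta_a).$$

*(ii) It is compatible with these assumptions and Assumption 4 if and only if $c_a^d\le c_b^d$ and $|M^d|\le1$ for $d=0,1$, and*
$$\big|(c_b^1-c_a^1)\wedge w_a^1\big|+\big|(c_b^0-c_a^0)\wedge w_a^0\big|\ge\eta_b-\eta_a.\tag{9}$$

The conditions $c_g^d\ge0$ are those of Balke and Pearl (1997) and Kitagawa (2015), and $c_a^d\le c_b^d$ is their analogue for switchers. The following example shows that (9) is not implied by the other conditions.

## 5 A numerical example

Consider a binary outcome, no covariates, four equally likely arms, and the following conditional probabilities of $(D,Y)$.

| $Z$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
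|---|---|---|---|---|
| $0_a$ | 0.6 | 0 | 0 | 0.4 |
| $1_a$ | 0.4 | 0 | 0 | 0.6 |
| $0_b$ | 0.5 | 0.2 | 0 | 0.3 |
| $1_b$ | 0.3 | 0 | 0.2 | 0.5 |

Writing $e_y$ for the point mass at $y$, we have
$$c_a^d=0.2e_d,\qquad c_b^d=0.2(e_0+e_1),\qquad w_a^d=0.4e_d,\qquad w_b^d=0.3e_d.$$
Compliance doubles from $0.2$ to $0.4$, the complier measures are ordered, and $|M^d|=0.8$. The nested IV formula gives $\Psi=-1$. However, the left side of (9) is zero, and both parts of Corollary 3 reject nesting.

Now take $\rho=1$. Here $\bar L_g(m)=0$ and $\bar H_g(m)=m$, which gives
$$R_a=\{(0,0)\},\qquad R_b=\{(m,m):0\le m\le0.2\}.$$
By Corollary 1, the identified set of the SWATE is $[-1/3,0]$.

Under Assumption 4, necessarily $u^d=me_d$. For $g=b$, inequality (7) reads $2(0.2-m)\ge0.4-m$, so $m=0$. This value satisfies all conditions of Theorem 3. The SWATE is then point identified and equals $0$.

## 6 Discussion

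Nesting fixes the share and total effect of the always-compliers. Without it, the data still confine these quantities to an explicit region, which determines the sharp bounds for switchers. Under a general nesting order with unrestricted outcomes, the same two quantities govern every finitely bounded subgroup effect at a regular law.

Our results have three limitations. They concern identification, and we have not developed inference for the bounds, which involve nonsmooth extrema. Theorem 3 covers two randomized versions only. Finally, compliance patterns do not distinguish always-takers from never-takers, so we do not treat effects in those finer strata.

## References

Angrist, J. D., Imbens, G. W., and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *Journal of the American Statistical Association*, 91.

Aumann, R. J. (1969). Measurable utility and the measurable choice theorem. In *La Décision*. CNRS.

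Bai, Y., Huang, S., Moon, S., Santos, A., Shaikh, A. M., and Vytlacil, E. J. (2026). Inference for treatment effects conditional on generalized principal strata using instrumental variables. arXiv:2411.05220.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92.

Chen, Z., Li, X., Harhay, M. O., and Zhang, B. (2025). Design-based nested instrumental variable analysis. arXiv:2511.21992.

Cross, P. J. and Manski, C. F. (2002). Regressions, short and long. *Econometrica*, 70.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13.

Goff, L. (2024). A vector monotonicity assumption for multiple instruments. arXiv:2009.00553.

Goff, L. (2025). When does IV identification not restrict outcomes? arXiv:2406.02835.

Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica*, 63.

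Huber, M., Lafférs, L., and Mellace, G. (2017). Sharp IV bounds on average treatment effects on the treated and other populations under endogeneity and noncompliance. *Journal of Applied Econometrics*, 32.

Kaido, H. and Ponomarev, K. (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica*, 83.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics*, 225.

Molinari, F. and Peski, M. (2006). Generalization of a result on "Regressions, short and long". *Econometric Theory*, 22.

Navjeevan, M., Pinto, R., and Santos, A. (2023). Identification and estimation in a class of potential outcomes models. Preprint.

Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. Preprint.

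Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. In *Uncertainty in Artificial Intelligence*.

Semenova, V., Khandamiryan, G., and Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

Wang, R., Zhao, Y.-Q., Dukes, O., and Zhang, B. (2024). Nested instrumental variables analysis: switcher average treatment effect, identification, efficient estimation and generalizability. arXiv:2405.07102. Numbering refers to the revised version with this title.

Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *Journal of Educational and Behavioral Statistics*, 28.

# Supporting Information

The *law of a variable on an event* means its unnormalized law, whose mass is the probability of the event. Two measures $\mu,\nu$ of common mass $m>0$ are coupled by $\mu\otimes\nu/m$. Groups of mass zero are omitted.

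## S1 Proof of Theorem 1

Fix $X$ and $g$. A *division of the compliers* is a list of measures $Q_1,\dots,Q_k$ for $(y_1,y_0)\in\mathcal Y^2$ whose sum has marginals $c_g^1,c_g^0$. A *division of the noncompliers* is a list $Q_i=Q_i^1+Q_i^0$ such that the $y_d$-marginal of $\sum_iQ_i^d$ is $w_g^d$.

A division has masses $m_i=|Q_i|$ and totals $t_i=\int(y_1-y_0)\,dQ_i$. Write $m_I,t_I$ for their sums over $i\in I$. The following lemma adapts the stacking argument of Cross and Manski (2002) and Molinari and Peski (2006).

**Lemma S1.** *(a) Let $m_i\ge0$ sum to $\eta_g$. A division of the compliers with masses $m_i$ and totals $t_i$ exists if and only if $L_g(m_I)\le t_I\le H_g(m_I)$ for every $I$.*

*(b) The same holds for the noncompliers, with masses summing to $1-\eta_g$ and bounds $\bar L_g,\bar H_g$.*

*Proof.* First consider (b) for an unrestricted outcome. The condition only requires $t_i=0$ when $m_i=0$. Give group $i$ the fraction $m_i/(1-\eta_g)$ of each $w_g^d$, and define its missing outcome so that $y_1-y_0=t_i/m_i$.

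For (b) with a bounded outcome, put $(V,V')=(y_1,y_0)$ under $Q_i^1$ and $(V,V')=(1-y_0,1-y_1)$ under $Q_i^0$. Then $y_1-y_0=V-V'$. The total law of $V$ is $n_g$, while $V'\in[0,1]$ can be chosen freely to equal $0$ or $1$. Necessity in this case, and in (a), follows from the definitions of $T$ and $B$.

For sufficiency, fix an ordering of the groups and an index $j\in\{0,\dots,k\}$, and construct a division as follows.

- In (a), cut $c_g^1$ into consecutive slices of masses $m_1,\dots,m_k$, starting from the top. Cut $c_g^0$ starting from the bottom, and couple corresponding slices.
- In (b), cut $n_g$ from the top. At each value of $V$, split a slice between the two components of $n_g$ in proportion to their densities. Set $V'=0$ for $i\le j$ and $V'=1$ for $i>j$.

The resulting vector $t^*$ attains the upper bound on $\{1,\dots,i\}$ for every $i\le j$. It attains the lower bound on $\{i,\dots,k\}$ for every $i>j$.

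Let $t$ satisfy the inequalities, and take any $\lambda\in\mathbb R^k$. Order the groups so that $\lambda_1\ge\dots\ge\lambda_j\ge0>\lambda_{j+1}\ge\dots\ge\lambda_k$. Then
$$\lambda=\sum_{i\le j}\beta_i1_{\{1,\dots,i\}}-\sum_{i>j}\beta_i1_{\{i,\dots,k\}}\qquad\text{with all }\beta_i\ge0.$$
Hence $\lambda\cdot t\le\lambda\cdot t^*$ for the corresponding $t^*$. By the separating hyperplane theorem, $t$ is a convex combination of the finitely many vectors $t^*$. The same mixture of divisions attains $t$. ∎

These constructions are measurable in $X$. The slices are defined by conditional quantiles, and the mixture weights can be chosen as the unique feasible weights of least Euclidean norm.

*Proof of Theorem 1: necessity.* Condition on $X$ and $G=g$. By independence and monotonicity, $w_g^d$ is the law of $Y(d)$ on $\{D(0_g)=D(1_g)=d\}$. Subtraction shows that $c_g^d$ is the law of $Y(d)$ on $\{g\in S\}$, so it is nonnegative. The patterns therefore define divisions of the compliers and noncompliers, and Lemma S1 gives (ii) and (iii).

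Monotonicity also gives
$$D(1_h)-D(0_h)=1\{h\in S\},\qquad Y\{D(1_h)\}-Y\{D(0_h)\}=\Delta1\{h\in S\}.$$
Thus Assumption 2(i) says exactly that $\pi_g(\mathcal C_h)$ and $t_g(\mathcal C_h)$ do not depend on $g$. At $g=h$ they equal $\eta_h$ and $\delta_h$. With Assumption 3, this proves (i).

*Sufficiency.* Draw $(X,Z)$ from its observed law. Given $X$ and $G=g$, take the divisions supplied by Lemma S1, indexed by $s\in\mathcal C_g$ and $s\in\mathcal N_g$. Their total mass is one. Use them to draw $(S,Y(1),Y(0))$ independently of $Z$.

For a noncomplier under $g$ drawn from $Q_s^d$, set $D(0_g)=D(1_g)=d$. For every $h\in S$, set $(D(0_h),D(1_h))=(0,1)$. Set all remaining potential treatments to zero.

In arm $d_g$, the law of $Y$ on $\{D=d\}$ is $c_g^d+w_g^d$. In arm $(1-d)_g$, it is $w_g^d$. The observed law is therefore reproduced. Assumptions 1 and 2(ii) hold by construction, and (i) gives Assumptions 2(i) and 3. The potential outcomes are integrable by the moment condition on $Y$ and the condition $E|t_G(s)|<\infty$. ∎

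## S2 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Fix $g$, and let $(m,t)$ be the share and total of ACO. By Theorem 1(i), the pattern $\{h\}$ has share $\eta_h-m$ and total $\delta_h-t$. The empty pattern has share $1-\eta_a-\eta_b+m$. Nonnegativity and $\Pi_\rho$ give the stated range of $m$.

By (2), condition (ii) of Theorem 1 reduces to $L_g(m)\le t\le H_g(m)$. Condition (iii) requires
$$\bar L_g(\eta_{g'}-m)\le\delta_{g'}-t\le\bar H_g(\eta_{g'}-m).$$
Conversely, this inequality allows a choice of $t_g(\varnothing)$ satisfying (iii). For an unrestricted outcome take zero. For a bounded outcome, mix two divisions from Lemma S1 in which $\{g'\}$ attains its upper and lower bounds.

Thus $R_g$ is exactly the set of permitted pairs. Every selection is integrable, since $|t|\le\sum_d\int|y|\,dc_g^d$. A nonempty-valued correspondence into a Euclidean space with measurable graph has an almost surely defined measurable selection (Aumann, 1969). This proves the existence claim and (3).

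Mixtures of compatible laws are compatible, because they share the law of $(X,Z)$ and $\Pi_\rho$ is convex. If $E(\eta_b-\eta_a)_+>0$, the denominator of the SWATE lies in $[E(\eta_b-\eta_a)_+,1]$ and its numerator is bounded. Its range is therefore a bounded interval.

Applying measurable selection to nearly optimal points shows that (4) equals
$$\sup\{E[\delta_b-t_G]-\theta E[\eta_b-m_G]\},$$
with the supremum over selections. This function of $\theta$ is continuous and strictly decreasing. It is nonpositive exactly when every attainable SWATE is at most $\theta$. Its root is thus the upper endpoint, and the lower endpoint is symmetric. ∎

*Proof of Proposition 1.* Equation (5) gives
$$\Psi-\mathrm{SWATE}=\frac{P(\mathrm{DFN})\{\mathrm{SWATE}-\tau(\mathrm{DFN})\}}{E[\eta_b-\eta_a]}.$$
Part (i) follows because both effects lie in $[-1,1]$ and $P(\mathrm{DFN})\le\rho E[\eta_a]$.

For (ii), every selection satisfies $(1-\rho)\eta_a\le m_g\le\eta_a$ and $L_g(m_g)\le t_g\le H_g(m_g)$. Also $L_a(\eta_a)=H_a(\eta_a)=\delta_a$. By continuity and dominated convergence, the limiting length is at most the stated value.

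For the reverse inequality, fix $\rho>0$ and select $(\eta_a,\delta_a)\in R_a$. For $0<\epsilon\le\rho$, put $m_\epsilon=\eta_a-\epsilon\min(\eta_a,1-\eta_b)$. Since $m_\epsilon<\eta_a$, the region $R_b$ contains both $(m_\epsilon,L_b(m_\epsilon))$ and $(m_\epsilon,H_b(m_\epsilon))$. Substitute these into (3) and let $\epsilon\downarrow0$. ∎

## S3 Proofs of Theorem 2 and Proposition 2

Write ${\uparrow}h=\{g:g\succeq h\}$.

**Lemma S2.** *(a) $1_{\mathcal A}$ lies in the span of $\{1_{\mathcal C_h}\}$ if and only if $\mathcal A$ is alternating.*

*(b) It lies in the span of $\{1_{\mathcal C_h}\}$ and $1_{\mathrm{ACO}}$ if and only if $\mathcal A$ is nearly alternating.*

*Proof.* A generated family has indicator $\sum_j(-1)^{j-1}1_{\mathcal A_j}$. If $a,b$ are the only minimal versions, then $1_{\mathcal C_a\cup\mathcal C_b}=1_{\mathcal C_a}+1_{\mathcal C_b}-1_{\mathrm{ACO}}$. These identities prove both "if" statements.

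Conversely, suppose $\alpha(s)=\sum_{h\in s}\alpha_h$ equals $1_{\mathcal A}(s)$ on $\mathcal U$ in case (a), or on $\mathcal U\setminus\mathrm{ACO}$ in case (b). We construct the chain inductively, starting with $k=0$.

Suppose $g_1\succ\dots\succ g_k$ have coefficients $1,-1,1,\dots$, and every other version with a nonzero coefficient is below $g_k$. Call those other versions *remaining*. If none remains, we are done.

In case (b), suppose a maximal remaining version $h$ has ${\uparrow}h=\mathcal G$. Then it is the only remaining version and $\mathcal C_h=\mathrm{ACO}$, so we are again done.

Otherwise, each maximal remaining $h$ satisfies
$$\alpha({\uparrow}h)=\alpha_h+\sum_{j=1}^k(-1)^{j-1}\in\{0,1\},$$
which forces $\alpha_h=(-1)^k$. If there is only one such $h$, set $g_{k+1}=h$ and continue.

If there are two, say $a$ and $b$, then $\alpha({\uparrow}a\cup{\uparrow}b)\in\{-1,2\}$. This is impossible in case (a). In case (b), it forces ${\uparrow}a\cup{\uparrow}b=\mathcal G$. Hence $a,b$ are the only minimal versions and, by maximality, the only remaining ones. Outside ACO they contribute $(-1)^k1_{\mathcal C_a\cup\mathcal C_b}$, as required. ∎

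*Proof of Theorem 2.* Part (i) follows from the indicator identity above and Theorem 1(i).

*Part (ii).* Take a compatible law witnessing regularity, and fix $g$. We first show that the relevant inequalities of Theorem 1 are strict.

For a nonempty proper subfamily of $\mathcal C_g$, the laws of $Y(1)$ on it and on the rest of $\mathcal C_g$ both have support $\mathcal Y$. Exchanging small equal masses near two distinct points of $\mathcal Y$ can strictly raise, or strictly lower, the integral of the first law. Both inequalities in Theorem 1(ii) are therefore strict.

For a nonempty subfamily of $\mathcal N_g$, both inequalities in Theorem 1(iii) are strict. This is immediate for an unrestricted outcome. For a bounded outcome, it holds because the variable $V'$ of Lemma S1 has conditional mean in $(0,1)$.

By Lemma S2(a), there is $v\in\mathbb R^{\mathcal U}$ with $v(\mathcal C_h)=0$ for every $h$ and $v(\mathcal A)=1$. There are finitely many strict inequalities, so some measurable $\epsilon(X)\in(0,1]$ preserves them when $t_g$ is replaced by $t_g+\theta\epsilon v$, $|\theta|\le1$. All equalities are also preserved. By Theorem 1 the perturbed values are attainable, and they change $\tau(\mathcal A)$ by
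$$\theta\,E[\epsilon(X)1\{G=g\}]/P(S\in\mathcal A).$$

*Part (iii).* For a nearly alternating family, boundedness follows from the numerator of (6) and the inequality $|t_g(\mathrm{ACO})|\le\sum_d\int|y|\,dc_g^d$.

Now suppose $\mathcal A$ is not nearly alternating. For $u\in\mathcal U$, put $\phi_u(s)=1\{u\subseteq s\}$. These functions form a basis of $\mathbb R^{\mathcal U}$, since their matrix is unit triangular when patterns are ordered by size. Moreover, $\phi_{{\uparrow}h}=1_{\mathcal C_h}$ and $\phi_{\mathcal G}=1_{\mathrm{ACO}}$.

By Lemma S2(b), the expansion of $1_{\mathcal A}$ has a nonzero coefficient on some $u\ne\mathcal G$ that is not of the form ${\uparrow}h$. Choose $g\notin u$. On $\mathcal N_g$, the basis functions indexed by $\mathcal C_g$ vanish, and those indexed by $\mathcal N_g$ again form a basis. Hence the restriction of $1_{\mathcal A}$ to $\mathcal N_g$ is outside the span of the restricted functions $1_{\mathcal C_h}$.

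There is therefore a vector $v$ supported on $\mathcal N_g$ with $v(\mathcal C_h)=0$ for every $h$ and $v(\mathcal A)=1$. All shares are positive, so Theorem 1(iii) imposes no restriction. Thus $t_g+\theta v$ is attainable for every real $\theta$, and $\tau(\mathcal A)$ takes every real value. ∎

*Proof of Proposition 2.* Since $\mathrm{ACO}=\bigcap_{h\in\mathcal M}\mathcal C_h$, the restrictions on $m$ are the Fréchet bounds. The restrictions on $t$ follow from Theorem 1(ii), applied to the union of ACO and the layers $\mathcal C_{h_j}\setminus\mathcal C_{h_{j-1}}$, $j\in I$. The displayed region is closed, so it contains the closure of the attainable set.

Conversely, take $(m,t)$ in the region. The Fréchet bounds are attained, so by mixing there are events of probabilities $\eta_h$, $h\in\mathcal M$, whose intersection has probability $m$. Each nonminimal version $h$ has a unique immediate predecessor. Working upward, enlarge that predecessor's event to probability $\eta_h$. This defines a probability vector $\pi_g$ on $\mathcal U$ with the required margins and $\pi_g(\mathrm{ACO})=m$.

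Partition $\mathcal C_g$ into ACO, $\mathcal C_{h_1}\setminus\mathrm{ACO}$ and the layers. Assign these cells the totals $t$, $\delta_{h_1}-t$ and $\delta_{h_j}-\delta_{h_{j-1}}$. The inequalities of Lemma S1(a) hold for every union of cells:

- If the union contains both or neither of the first two cells, they hold because a compatible law exists.
- If it contains only the first, they are the displayed restrictions on $t$.
- If it contains only the second, they follow by taking complements and using (2).

Take the resulting division, and subdivide each cell among its patterns in proportion to $\pi_g$. Set $t_g=0$ on $\mathcal N_g$. All conditions of Theorem 1 now hold for this $g$, except possibly the equations $t_g(\mathcal C_h)=\delta_h$ for $h\not\preceq g$.

Mix these shares, totals and divisions, with weight $\epsilon>0$, with those of a law witnessing regularity. Every pattern then has positive share. For $h\not\preceq g$, the pattern ${\uparrow}h$ lies in $\mathcal N_g$, so its total can be changed freely. Such a change affects only the equations for versions above or equal to $h$, none of which is below or equal to $g$.

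Processing these $h$ in an increasing order compatible with $\preceq$ restores all the equations and leaves the ACO coordinates unchanged. Letting $\epsilon\downarrow0$ completes the proof. ∎

## S4 Proof of Theorem 3

Condition on $X$. Put $r_g^d=c_g^d-u^d$ and $q=1-\eta_a-\eta_b+m$.

*Necessity.* Under Assumption 4, the measures $c_g^d,w_g^d$ describe the whole population. The conditions on domination and mass are immediate, and $r_g^d$ is the law of $Y(d)$ on $\{S=\{g\}\}$.

Each participant in this event takes a constant treatment $d$ under $g'$. The law of $Y(d)$ on that part of the event is dominated by both $r_g^d$ and $w_{g'}^d$. Summing masses over $d$ gives (7).

The measures $c_a^d+c_b^d-u^d$ and $c_g^d+w_g^d$ are the laws of $Y(d)$ on $\{S\ne\varnothing\}$ and $\{D(d_g)=d\}$. Each is dominated by the probability law of $Y(d)$, which gives (8).

*Sufficiency, Step I: allocate those who comply under only one version.* Put $\bar x_g^d=r_g^d\wedge w_{g'}^d$. An *allocation* is a collection of measures with
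$$0\le x_g^d\le\bar x_g^d,\qquad |x_g^0|+|x_g^1|=\eta_g-m.$$
Allocations form a convex set. For any allocation, define
$$v_{g'}^d=w_{g'}^d-x_g^d,\qquad F_d=|v_a^d\vee v_b^d|.$$
Then $|v_g^0|+|v_g^1|=q$ for both versions. Since a maximum of nonnegative measures is at most their sum,
$$F_0+F_1\le2q.\tag{S1}$$

Fix $d$. By (7) and $|r_g^d|=\eta_g-m$,
$$|\bar x_g^d|\le\eta_g-m\le|\bar x_g^0|+|\bar x_g^1|.$$
Hence there is an allocation with $x_g^d=\bar x_g^d$ for both $g$, in which $x_g^{1-d}$ is a multiple of $\bar x_g^{1-d}$. For this allocation,
$$v_a^d\vee v_b^d=0\vee(w_a^d-r_b^d)\vee(w_b^d-r_a^d).$$
Add to both sides the measure $c_a^d+c_b^d-u^d=c_a^d+r_b^d=c_b^d+r_a^d$, whose mass is $1-q$. The right side becomes the measure in (8), so $F_d\le q$.

Now join the allocations obtained for $d=0$ and $d=1$ by a segment. On this segment, the sets $\{F_0\le q\}$ and $\{F_1\le q\}$ are closed and nonempty. By (S1) they cover the segment, so by connectedness they intersect. Choose the first point of their intersection, which is a measurable choice in $X$.

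*Step II: match those who never comply.* This step is the sufficiency of the instrumental inequality for a binary instrument (see Kitagawa, 2021), and we include the argument. Let
$$\kappa=|v_a^1|+|v_b^1|-q=|v_a^1|-|v_b^0|=|v_b^1|-|v_a^0|.$$
Since $|v_a^d\wedge v_b^d|=|v_a^d|+|v_b^d|-F_d$, Step I gives
$$|v_a^1\wedge v_b^1|\ge\kappa,\qquad |v_a^0\wedge v_b^0|\ge-\kappa.$$
By scaling, choose $0\le o^d\le v_a^d\wedge v_b^d$ with $|o^1|=\kappa_+$ and $|o^0|=(-\kappa)_+$. Thus $|o^1|-|o^0|=\kappa$.

*Step III: assemble the population.* Assign the following laws to the nine response types.

| Response type | Law of $Y(d)$ | Law of $Y(1-d)$ |
|---|---|---|
| Complier under both versions | $u^d$ | $u^{1-d}$ |
| Complier under $g$; takes $d$ under $g'$ | $x_g^d$ | $r_g^{1-d}-x_g^{1-d}$ |
| Takes $d$ under $a$ and $1-d$ under $b$ | $v_a^d-o^d$ | $v_b^{1-d}-o^{1-d}$ |
| Takes $d$ under both versions | $o^d$ | the same mass at $0$ |

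All entries are nonnegative. The two entries in each row have equal mass, by the allocation equation in the second row and the definition of $\kappa$ in the third. Couple them. The total mass is
$$m+(\eta_a-m)+(\eta_b-m)+q=1.$$

The law of $Y(d)$ on the compliers under $g$ is $u^d+x_g^d+(r_g^d-x_g^d)=c_g^d$. Its law on those who take $d$ in both arms of $g$ is $x_{g'}^d+(v_g^d-o^d)+o^d=w_g^d$. Drawing $Z$ independently given $X$ therefore reproduces the observed law.

Each potential outcome is either zero or drawn from a measure dominated by observed outcome laws, so it is integrable. Finally, $m\ge(1-\rho)\eta_a$ gives Assumption 3. ∎

## S5 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* For $0\le u^d\le c^d$, pointwise calculation gives
$$(c_g^d-u^d)\wedge w_{g'}^d=c_g^d-u^d-(k_g^d-u^d)_+,$$
$$(c_a^d+c_b^d-u^d)\vee M^d=M^d+(f_{ab}^d-u^d)_+.$$
The second identity uses $c_a^d+c_b^d-M^d=(c_b^d-w_a^d)\wedge(c_a^d-w_b^d)$. Thus (7) and (8) are equivalent to
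$$\sum_d\big(|k_g^d|-|u^d\wedge k_g^d|\big)\le\eta_g-m,\qquad |M^d|+|f_{ab}^d|-|u^d\wedge f_{ab}^d|\le1.\tag{S2}$$

Given feasible $u^d$, put
$$u_{ab}^d=u^d\wedge f_{ab}^d,\qquad u_g^d=u^d\wedge k_g^d-u_{ab}^d,\qquad u_0^d=\{u^d-(k_a^d\vee k_b^d)\}_+.$$
These four measures sum to $u^d$. Each is nondecreasing in $u^d$ and equals the corresponding $f_j^d$ when $u^d=c^d$, so $0\le u_j^d\le f_j^d$. By (S2), their masses satisfy the stated constraints. The bounds on $t=\int y\,du^1-\int y\,du^0$ follow by trimming.

Conversely, suppose masses and $t$ satisfy the constraints; by measurable selection, the masses may be taken measurable in $X$. Mixing top and bottom slices gives $u_j^d\le f_j^d$ with these masses and total effect $t$. Their sum $u^d\le c^d$ satisfies
$$u^d\wedge k_g^d\ge u_g^d+u_{ab}^d,\qquad u^d\wedge f_{ab}^d\ge u_{ab}^d.$$
Hence (S2) holds, and Theorem 3 applies. ∎

*Proof of Corollary 3.* At $\rho=0$, the only candidate for a point of $R_a$ or $R_b$ is $(\eta_a,\delta_a)$. The conditions in (i) say exactly that it belongs to both.

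In Theorem 3, $\rho=0$ forces $u^d=c_a^d$, and domination becomes $c_a^d\le c_b^d$. Inequality (7) is trivial for $g=a$ and is (9) for $g=b$. Inequality (8) becomes $|M^d|\le1$. This proves (ii). ∎
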